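# On the Exponent of Separability by Two Hyperplanes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In every fixed dimension $d\ge3$, and for every $\varepsilon>0$, $O(N^{d-1+\varepsilon})$ operations suffice to decide whether two sets with $N$ points in all can be separated by two hyperplanes. The exponent $d-1$ cannot be lowered in any such dimension unless, for some $\delta>0$, the satisfiability of CNF formulas with $v$ variables and up to $2^{v/(\log v)^2}$ clauses of unrestricted length can be decided in time $O(2^{(1-\delta)v})$. For any fixed number $k$ of hyperplanes, $O(N^{kd/2+1+\varepsilon})$ operations suffice.

## 1. Introduction

This paper concerns a problem studied by Megiddo [14].

**Problem ($k$-Polyhedral Separability).** Let $P,Q\subset R^d$ be disjoint nonempty sets with $N$ integer points in all. Decide whether there are $k$ hyperplanes avoiding these points, and a boolean formula which, when told on which side of each hyperplane a point lies, accepts all of $P$ and rejects all of $Q$. The formula may be prescribed or left free.

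We append a last coordinate 1 to each point, so that an oriented hyperplane becomes a vector $x\in R^{d+1}$. All conditions on such vectors are strict, so a solution may always be perturbed. For $k=2$, a formula that ignores a hyperplane leads to linear programming. Up to reversing orientations and exchanging $P$ with $Q$, two cases remain.

**Problem (Wedge Separability).** Decide whether there are $x,y$ such that $p\cdot x>0$ and $p\cdot y>0$ for each $p\in P$, while $q\cdot x<0$ or $q\cdot y<0$ for each $q\in Q$.

**Problem (Double Wedge Separability).** Decide whether there are $x,y$ such that $(p\cdot x)(p\cdot y)>0$ for each $p\in P$ and $(q\cdot x)(q\cdot y)<0$ for each $q\in Q$.

Megiddo proved that wedge separability, which he called 2-linear separability, is NP-complete in general dimension. He also proved that $k$-polyhedral separability takes polynomial time for fixed $k$ and $d$. Khot and Saket [10] extended the hardness to approximate classification by any constant number of hyperplanes, assuming NP $\ne$ RP.

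Our subject is the degree of the polynomial. In the plane both problems can be solved in $O(N\log N)$ time [8], [9]. In $R^3$, Agarwal, Aronov, and Koltun [1] obtained a near-quadratic algorithm for wedges and a near-cubic one for double wedges. In higher dimensions we know of no published bound below $O(N^{d+1})$, which results from trying every partition by the first hyperplane and solving a linear program for the second. Giannopoulos, Knauer, and Rote [7] proved W[1]-hardness with respect to $d$, and an $N^{\Omega(d)}$ lower bound under the Exponential Time Hypothesis. That hypothesis and its strong form concern clauses of bounded length, and both were refuted in 2026 [16]. We use an assumption about long clauses instead.

**Hypothesis (CNF).** There is no $\delta>0$ such that the satisfiability of CNF formulas with $v$ variables and at most $2^{v/(\log v)^2}$ clauses, of unrestricted length, can be decided in time $O(2^{(1-\delta)v})$.

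To our knowledge this hypothesis is open. It follows from the corresponding assumption for formulas of polynomial size. It is formally stronger than the "Weak SETH" discussed in [11], which places no bound on the number of clauses and allows a factor polynomial in the size of the formula.

For every fixed $d\ge3$ and $\varepsilon>0$ we prove the following.

- (i) Separability by two hyperplanes, with the formula prescribed or free, can be decided deterministically in $O(N^{d-1+\varepsilon})$ operations (Section 2). In particular, double wedges in $R^3$ take near-quadratic rather than near-cubic time.
- (ii) Under the CNF hypothesis, there is no $O(N^{d-1-\varepsilon})$ algorithm for wedges, for double wedges, or for two hyperplanes with a free formula, even when $|P|=2d$ (Section 3).
- (iii) For every fixed $k$, $k$-polyhedral separability can be decided in $O(N^{kd/2+1+\varepsilon})$ operations (Section 4). This also holds for $d=2$.

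Statements (i) and (iii) are unconditional. Under the hypothesis, (i) and (ii) determine the exponent of Megiddo's two-hyperplane problem in every dimension $d\ge3$.

## 2. Separability with Two Hyperplanes in a Fixed Dimension

We count arithmetic operations and comparisons, and return to bit complexity at the end of the section. The algorithm confines $x$ to about $N^{d-1}$ simplices, and decides for each of them in polylogarithmic time whether a suitable $y$ exists.

We begin with some counting. Let $\Delta$ be an open simplex in $R^d$, and let $H$ be a set of $n$ affine functions, none identically zero. A *cell* of $H$ is a nonempty set consisting of all points of $\Delta$ at which the functions have prescribed nonzero signs. A *flag* of a cell is a maximal chain of faces of its closure.

We can pass to *general position* by adding small generic constants to the functions. Every cell survives, with the same signs. Afterwards any $j$ of the hyperplanes, including those bounding $\Delta$, meet in codimension $j$ or not at all. Closed faces are then simple polytopes, and each borders at most $2^d$ cells.

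No cell loses flags in this process. Indeed, the constraints that are tight at a vertex of the new cell were all tight at one vertex of the old cell, so the new normal fan refines the old one. In particular, all the cells together have $O((n+1)^d)$ flags.

**Definition.** A family $\mathcal C$ of cells of $H$ is *thin*, with constant $c$, if for every $R\subseteq H$ the members of $\mathcal C$ are contained in at most $c(|R|+1)^{d-1}$ cells of $R$.

The next proof follows the method of popular faces, which Aronov, Pellegrini, and Sharir [2] used for the zone of a surface.

**Proposition 1.** *For $n\ge2$, the cells of a thin family have $O(n^{d-1}\log^dn)$ flags in all. The implied constant depends only on $c$ and $d$.*

*Proof.* Thinness depends only on sign vectors, so we may assume general position. A cell then has $d!$ flags per vertex, and it suffices to count vertices.

For $R\subseteq H$, let $\mathcal C_R$ consist of the cells of $R$ that contain a member of $\mathcal C$. A face of codimension $j$ of the arrangement of $R$ in $\Delta$ borders $2^j$ cells. Call it *popular* if all of them belong to $\mathcal C_R$. Let $V_j(R)$ and $E_j(R)$ be the numbers of vertices and edges of the closures of these popular faces, summed over the faces. For $j<d$ we have $2E_j(R)=(d-j)V_j(R)$. Each popular vertex is the lowest point, in a fixed generic direction, of one of its cells. Hence $V_d(R)\le|\mathcal C_R|$.

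Let $j<d$ and $|R|=s\ge d$. Consider the triples $(G,e,h)$ in which $G$ is a popular face of codimension $j$, $e$ is an edge of its closure, and $h$ is a hyperplane of $R$ not containing $e$. There are at least $(s-d+1)E_j(R)$ triples. When $h$ is deleted, $G$ becomes part of a popular face $G'$ of codimension $j$, and $e$ becomes part of an edge $e'$ of its closure.

For a given $h$, a pair $(G',e')$ arises at most twice. It arises twice only if $h$ cuts $e'$ and both halves of $G'$ are popular. In that case $G'\cap h$ is a popular face of codimension $j+1$ for $R$, with vertex $e'\cap h$. This face, this vertex, and $h$ determine $(G',e')$, and the face leaves $j+1$ choices for $h$. Therefore
$$(s-d+1)E_j(R)\le\sum_{h\in R}E_j(R\setminus\{h\})+(j+1)V_{j+1}(R).$$

Let $E_j(s)$ and $V_j(s)$ be the maxima over subsets of size $s$, and put $f_j(s)=E_j(s)/\binom{s}{d-1}$. We obtain
$$f_j(s)\le f_j(s-1)+O\big(V_{j+1}(s)/s^d\big),\qquad f_j(d-1)=O(1).$$
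Since $V_d(s)=O(s^{d-1})$, downward induction on $j$ gives $V_j(s)=O(s^{d-1}\log^{d-j}s)$. The case $j=0$ is the assertion. $\square$

We need two thin families. The first is essentially the zone of a convex surface [2].

**Proposition 2.** *Let $f$ be the minimum of finitely many affine functions, none identically zero. The cells of $H$ whose closures contain a zero of $f$ form a thin family, with a constant depending only on $d$.*

*Proof.* It suffices to show that there are $O((n+1)^{d-1})$ such cells, since the same bound then applies to each subset of $H$. On each such cell, $f$ is nonzero somewhere and takes values arbitrarily close to zero. So for a small enough $\eta>0$, on each of them $f$ takes values on both sides of $\eta$ or on both sides of $-\eta$.

Fix $\tau=\pm\eta$. We count the cells on which $f$ takes values on both sides of $\tau$. This property survives the passage to general position. The closure of such a cell meets the convex set $K=\{f>\tau\}$ without being contained in it.

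If the closure has a vertex in $K$, then it has an edge with exactly one endpoint in $K$. Each line of the arrangement carries at most two such edges. Otherwise, let $F$ be a face of the closure that meets $K$ and has least dimension. Then $\dim F\ge1$. The convex set $K\cap\operatorname{aff}F$ misses the relative boundary of $F$, so it lies inside $F$. Each flat of the arrangement therefore carries at most one such face.

There are $O((n+1)^{d-1})$ flats of positive dimension, and each face borders at most $2^d$ cells. $\square$

The second family accounts for the improvement for double wedges. Let $S$ be the boundary of the unit cross-polytope in $R^{d+1}$, and identify each nonzero $x$ with its positive multiple on $S$. From now on a *simplex* is a relatively open simplex, of any dimension, lying in a face of $S$. On a $d$-dimensional simplex $\Delta$, a nonzero vector $a$ defines an affine function $a\cdot x$ that is not identically zero.

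Fix $p_0\in P$ and $q_0\in Q$, and let $H\subseteq P\cup Q$ contain both. Call a cell of $H$ in $\Delta$ *admissible* if, for $x$ in the cell, there is a $y$ such that $(x,y)$ solves the double wedge problem for the points of $H$.

**Proposition 3.** *The admissible cells form a thin family, with a constant depending only on $d$.*

*Proof.* Divide them into four classes according to the signs of $p_0\cdot x$ and $q_0\cdot x$. For one class, choose $p=\pm p_0$ and $q=\pm q_0$ so that $p\cdot x>0$ and $q\cdot x>0$. Every corresponding $y$ has $p\cdot y>0$ and $q\cdot y<0$.

Suppose that $d$ other vectors $a_1,\dots,a_d\in H$ take all $2^d$ sign patterns on the cells of this class. They then take all $2^d$ patterns on the corresponding vectors $y$ as well. In $R^{d+1}$ there is a nontrivial relation
$$\lambda_1a_1+\dots+\lambda_da_d+\alpha p+\beta q=0,\qquad\alpha\ge0.$$
If $\beta\ge0$, choose $x$ in the class with $\lambda_i\,a_i\cdot x\ge0$ for all $i$. If $\beta<0$, choose a corresponding $y$ with this property. The scalar product of the relation with the chosen vector is a sum of nonnegative terms, not all zero. This is a contradiction.

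By Sauer's lemma [17], a family of sign vectors that shatters no $d$ coordinates has at most $\sum_{i<d}\binom si$ restrictions to any $s$ coordinates. Summing over the four classes proves the claim. $\square$

We now build a search tree for a set $A$ of $n$ nonzero vectors, in the manner of Clarkson [5]. A vector $a$ *crosses* a simplex if $a\cdot x$ takes both positive and negative values there. Otherwise its sign, which may be zero, is constant on the simplex.

The root represents $S$. Its children, which have depth 0, are the relatively open faces of $S$. The *list* of a node consists of the vectors of $A$ that cross it, and the list of the root is $A$. A vector is *settled* at a node if it belongs to the list of the parent but not to that of the node.

Fix a large constant $r$. To *expand* a node $\Delta$ with list $L$, choose a set $H\subseteq L$ of $O(r\log r)$ vectors such that any simplex crossed by no vector of $H$ is crossed by at most $|L|/r$ vectors of $L$. This is a $(1/r)$-net in a range space of VC-dimension bounded in terms of $d$. It can be computed deterministically in $O(|L|)$ operations [3]. Form the barycentric subdivision of the arrangement of $H$ in the closure of $\Delta$. The simplices of this subdivision that lie in $\Delta$ become the children, and they partition $\Delta$.

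Only *live* nodes with nonempty lists are expanded. We use one of two rules.

1. A nonempty subset $A_0\subseteq A$ is specified. A node is live if it contains an $x$ with $\min_{a\in A_0}a\cdot x=0$.
2. Here $A=P\cup Q$, and $p_0,q_0$ are added to every net $H$. The $d$-dimensional faces of $S$ are live. A deeper node is live if it is $d$-dimensional and lies in an admissible cell of its parent's net.

**Proposition 4.** *Let $\varepsilon>0$, and let $r$ be sufficiently large. Under either rule there are $O(r^{(d-1+\varepsilon)t})$ nodes at depth $t$, each with a list of size at most $n/r^t$. The tree can be built in $O(n^{d-1+\varepsilon})$ operations.*

*Proof.* The bound on the lists follows from the choice of the nets. A node of dimension less than $d$ has $O((r\log r)^{d-1})$ children. In a node of dimension $d$, each live child lies in the closure of a cell from the family of Proposition 2 or Proposition 3. It is therefore a face of a simplex corresponding to a flag of such a cell. By Proposition 1 there are $O(r^{d-1}\log^{2d}r)$ live children, with a constant independent of $r$. For large $r$, both bounds are at most $r^{d-1+\varepsilon}$. Each node has a bounded number of children in all, so the count of nodes follows.

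Rule 2 is checked by a linear program of constant size. For Rule 1, each node $\Delta$ records one vector of $A_0$ that is negative on $\Delta$, and one that vanishes on $\Delta$, whenever these exist. They are inherited from the parent or found among the settled vectors. If there is a negative vector, the node is not live. Otherwise we ask whether some $x\in\Delta$ satisfies $a\cdot x\ge0$ for all $a\in A_0$ in the list. In fixed dimension this takes linear time [13].

If there is no such $x$, the node is not live. By Helly's theorem, at most $d+1$ of these inequalities already have no common solution in $\Delta$. We find them by binary search and store them. If there is such an $x$, then by continuity the node is live unless every vector of $A_0$ is positive on $\Delta$. That exception can be read from the list and the records.

Thus a node whose parent has a list of size $l$ costs $O(l\log 2l)$ operations. Summing over the depths $t\le\log_rn+1$ gives $O(n^{d-1+\varepsilon})$. $\square$

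We next turn to the second hyperplane. A *test of cost $T$* for a system of strict linear inequalities in $y\in R^{d+1}$ is a procedure with at most $T$ steps that examines $y$ only through signs of linear functions. It either confirms that $y$ solves the system or names an inequality that $y$ violates. The following facts are versions of known results on linear programming queries and parametric search [12], [15]. We prove them in the form we need.

**Proposition 5.**

- (i) *For a system $a\cdot y>0$ ($a\in A$) with $n$ nonzero vectors $a$, a test of cost $O(\log 2n)$ can be built in $O(n^{d-1+\varepsilon})$ operations.*
- (ii) *Given a test of cost $T\ge2$, the solvability of the system can be decided in $T^{O(1)}$ operations.*

*Proof.* (i) Build the tree with Rule 1 and $A_0=A$. The vector $y=0$ violates every inequality. For $y\ne0$, descend to the leaf containing $y$, using a bounded number of linear sign tests per level. A live leaf has an empty list, so it has a recorded vector that vanishes at $y$. At any other leaf, either a recorded vector is negative, or one of the stored inequalities fails at $y$, or all vectors are positive.

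(ii) We show by induction on the dimension of a flat $F$ that $T^{O(1)}$ operations produce either a solution in $F$ or a subsystem with no solution in $F$. If $F$ is a point, run the test.

Otherwise, simulate the test on an unspecified point of $F$, while maintaining an initially empty subsystem $\Gamma$. Suppose that the test asks for the sign of $g$. If $g$ is constant on $F$, the answer is known. If not, recurse on $F\cap\{g=0\}$. Should this yield a solution, return it. Otherwise add the returned subsystem to $\Gamma$, and solve $\Gamma$ on $F$ by linear programming. If it is infeasible, return $\Gamma$. If it is feasible, its solutions in $F$ form a convex set that misses $\{g=0\}$. They all give $g$ the same sign, and we answer with that sign.

If the simulation reaches its end, then $\Gamma$ has solutions in $F$, and they all follow the simulated path. If the test accepts, return one of them. If it names an inequality, add this inequality to $\Gamma$ and return $\Gamma$. Each call makes at most $T$ recursive calls, and the depth of the recursion is at most $d+1$. $\square$

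**Proposition 6.** *For every fixed $d\ge3$ and $\varepsilon>0$, wedge separability and double wedge separability can be decided in $O(N^{d-1+\varepsilon})$ operations. Hence so can 2-polyhedral separability, with the formula prescribed or free.*

*Proof.* Build the tree for $A=P\cup Q$, and attach a system of inequalities in $y$ to each live node, as follows.

For wedges, use Rule 1 with $A_0=P$. The root receives the inequalities $p\cdot y>0$ ($p\in P$). A live node receives $q\cdot y<0$ for each $q\in Q$ that is settled there with positive or zero sign.

For double wedges, use Rule 2. A vector $a$ settled at a live node has a nonzero sign there. We require $a\cdot y$ to have the same sign if $a\in P$, and the opposite sign if $a\in Q$.

We claim that the sets are separable exactly when the systems along the path to some live leaf have a common solution. Note that every vector is settled somewhere on such a path.

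Let $(x,y)$ be a separating wedge. We may assume that the first $d$ coordinates of $x$ are not all zero. Decrease its last coordinate until $\min_{p\in P}p\cdot x=0$. Negative values $q\cdot x$ stay negative. Every node containing the new $x$ is live, and $y$ solves the systems on its path. Conversely, suppose that $y$ solves the systems on the path to a live leaf. Choose $x$ in the leaf with $\min_{p\in P}p\cdot x=0$, and increase its last coordinate slightly. This gives a separating wedge.

Let $(x,y)$ be a separating double wedge. Perturb $x$ so that it avoids all nodes of dimension less than $d$. The vector $y$ shows that every node containing $x$ is live, and it solves the systems on the path. Conversely, a solution for a live leaf forms a separating double wedge with any $x$ in that leaf. This proves the claim.

Build a test for each nonempty system by Proposition 5(i). A system at depth $t$ has $O(N/r^t)$ inequalities, so each of the $O(\log N)$ depths costs
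$$O\big(r^{(d-1+\varepsilon)t}(N/r^t)^{d-1+\varepsilon}\big)=O(N^{d-1+\varepsilon}).$$
Running the tests along a path one after another gives a test of cost $O(\log^2N)$ for the combined system. By Proposition 5(ii), each of the $O(N^{d-1+\varepsilon})$ live leaves is handled in polylogarithmic time. The logarithmic factors are absorbed by starting with a smaller $\varepsilon$. $\square$

The same exponent holds for bit complexity. In each barycentric subdivision, represent a face by the centroid of at most $d+1$ of its vertices that span it affinely. The length of the numbers then grows, per level, by a factor that depends on $d$ but not on $r$. For large $r$ the total growth is $O(N^\varepsilon)$, and the linear programs contribute only a further constant factor. After renaming $\varepsilon$, inputs with $\ell$-bit coordinates take $N^{d-1+\varepsilon}\ell^{O(1)}$ bit operations.

## 3. Separability with Two Hyperplanes and Long Clauses

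Call a pair $(P,Q)$ *positive* if there are two parallel hyperplanes with $P$ strictly between them and $Q$ strictly outside. Such a pair is separable both by a wedge and by a double wedge. Call the pair *negative* if no two hyperplanes separate it through any formula.

**Proposition 7.** *Fix $d\ge3$ and $\varepsilon>0$. Under the CNF hypothesis, no algorithm distinguishes positive from negative pairs in $R^d$ in time $O(N^{d-1-\varepsilon})$. This holds even if $|P|=2d$ and the coordinates are integers of $O(\log N)$ bits.*

The proof occupies this section. Put $D=d-1$. A *slab* is a set $\{u\in R^D:|a\cdot u-c|\le\rho\}$ with $a\ne0$ and $\rho>0$. Our intermediate problem is to find a point of a cube that is left uncovered by given slabs.

The planar case of this covering problem is a classical 3SUM-hard problem. Fischer [6] has recently studied the hardness of geometric problems beyond 3SUM. We have not compared his reductions with Proposition 9 below, and they may overlap, particularly for $D=2$.

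Let $0<\eta<B$, and consider a finite family of slabs that includes $|u_j|\le\eta$ for $j=1,\dots,D$. In this section we write points of $R^d$ as $(z,h)\in R^D\times R$, without the appended coordinate. Let $P$ consist of the points $(0,\pm1)$ and $(\pm e_j/B,0)$, where the $e_j$ are the unit vectors. Let $Q$ consist of $(0,\pm2)$ and, for each slab, the two points $\pm(a/\rho,c/\rho)$.

**Proposition 8.**

- (i) *If some $u$ with $\|u\|_\infty\le B$ is uncovered, then $(P,Q)$ is positive.*
- (ii) *If every $u$ with $\|u\|_\infty<2B$ is covered, then $(P,Q)$ is negative.*

*Proof.* (i) The function $g(z,h)=h-z\cdot u$ satisfies $|g|\le1$ on $P$ and $|g|>1$ on $Q$. Take the hyperplanes $g=\pm\theta$, with $\theta$ slightly greater than 1.

(ii) Suppose that two hyperplanes separate the sets through some formula. Every segment from $P$ to $Q$ must then be crossed by one of them. The points $-2,-1,1,2$ on the $h$-axis belong to $Q,P,P,Q$, respectively, and each hyperplane meets this axis at most once. The hyperplanes are therefore
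$$h=z\cdot u+\alpha,\qquad h=z\cdot u'-\beta,\qquad1<\alpha,\beta<2.$$
The region $W=\{z\cdot u'-\beta<h<z\cdot u+\alpha\}$ contains the origin and the point $(0,1)\in P$. Hence it contains no point of $Q$.

On the $j$th axis, the points $-1/\eta,-1/B,1/B,1/\eta$ also belong to $Q,P,P,Q$. Both crossings of this axis must occur in the outer segments, so $(\pm e_j/B,0)\in W$. It follows that $|u_j|<\alpha B<2B$.

By assumption, $u$ lies in some slab $|a\cdot u-c|\le\rho$. Both points $\pm(a/\rho,c/\rho)$ then satisfy $h-z\cdot u\le1<\alpha$. Since they are opposite, one of them also satisfies $h-z\cdot u'\ge0>-\beta$. That point of $Q$ lies in $W$, a contradiction. $\square$

We next encode truth assignments by residues. Chinese remaindering has served to reduce dimension in earlier fine-grained reductions, for example in [4]. Here it allows one linear form with small coefficients to read all the variables of a clause.

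**Proposition 9.** *Fix $D\ge2$. Given a CNF formula with $v$ variables and $m=2^{o(v)}$ clauses, each with at most $w=o(v/\log v)$ literals, we can construct in time $2^{v/D+o(v)}$ numbers $B,\eta$ and a family of slabs as above, such that:*

- (i) *If the formula is satisfiable, some $u$ with $\|u\|_\infty\le B$ is uncovered.*
- (ii) *Otherwise, every $u$ with $\|u\|_\infty<2B$ is covered.*

*Proof.* Put $b=\lceil2\log_2v\rceil$ and $s=\lceil v/(bD)\rceil$. Divide the variables into $D$ blocks, each made of $s$ groups of at most $b$ variables. Assign distinct primes between $2^b$ and $2^{b+1}$ to the $Ds$ groups. For large $v$ there are enough such primes. Set
$$B=2^{(b+1)s}=2^{v/D+o(v)},\qquad M=2^{(b+1)w}=2^{o(v)},\qquad\eta=\frac1{2DM}.$$

An integer vector $u$ encodes an assignment as follows. If a group in block $j$ has the prime $\pi$, its variables take the lowest binary digits of $u_j\bmod\pi$. The product of the primes in a block is at most $B$. By the Chinese remainder theorem, every assignment is encoded by some $u\in\{1,\dots,B\}^D$.

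For every $j$ and every integer $c$ with $|c|\le2B$, include the slab
$$c+\eta\le u_j\le c+1-\eta.$$
If $c\notin\{1,\dots,B\}$, also include the slab $|u_j-c|\le\eta$. The case $c=0$ supplies the slabs required in Proposition 8. No point of $\{1,\dots,B\}^D$ is covered so far. Every uncovered $u$ with $\|u\|_\infty<2B$ is within $\eta$ of such a point in each coordinate.

Now consider a clause $C$. Let $\mu_j$ be the product of the primes of those groups in block $j$ that contain a variable of $C$. The numbers $\mu_j$ are pairwise coprime, and their product is at most $M$. Define $a_j=\prod_{i\ne j}\mu_i$. For integer $u$ we have
$$a\cdot u\equiv a_ju_j\pmod{\mu_j},\qquad\gcd(a_j,\mu_j)=1.$$
Thus the single integer $a\cdot u$ determines every residue $u_j\bmod\mu_j$, and hence every variable of $C$.

Call an integer $c\in[1,DMB]$ *bad for $C$* if the residues $ca_j^{-1}\bmod\mu_j$ give values that falsify $C$. For each bad $c$, include the slab $|a\cdot u-c|\le1/2$. Do this for every clause.

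A vector in $\{1,\dots,B\}^D$ that encodes a satisfying assignment lies in none of the slabs. Conversely, let $u$ be uncovered with $\|u\|_\infty<2B$, and let $\bar u\in\{1,\dots,B\}^D$ be the nearby integer vector. For the vector $a$ of any clause,
$$|a\cdot u-a\cdot\bar u|\le DM\eta=1/2.$$
So $a\cdot\bar u$ is not bad for that clause, and $\bar u$ encodes a satisfying assignment.

There are $O((m+1)MB)=2^{v/D+o(v)}$ candidates for slabs, and each is examined in time polynomial in $v$. $\square$

*Proof of Proposition 7.* Suppose that such an algorithm exists, where we may take $\varepsilon<1$. Consider a formula with $v$ variables and $m\le2^{v/(\log v)^2}$ clauses. We may assume that no clause mentions a variable twice.

We first shorten the clauses by Schuler's branching [18]. Put $w=\lceil v/(\log v)^{3/2}\rceil$. As long as some clause has more than $w$ literals, choose $w$ of them and branch. In one branch, replace the clause by the disjunction of the chosen literals. In the other, set these literals to false and simplify. The original formula is satisfiable exactly when one of the final formulas is.

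A path has at most $m$ steps of the first kind and at most $v/w$ of the second. Hence the number of final formulas is at most
$$(m+1)^{v/w}=2^{O(v/\sqrt{\log v})}.$$

Regard each final formula as a formula in all $v$ variables, and apply Propositions 9 and 8. We obtain a pair with $|P|=2d$ and $N=2^{v/D+o(v)}$. It is positive if that formula is satisfiable, and negative otherwise. The half-widths of the slabs are $\eta$, $1/2-\eta$, and $1/2$. Multiplying all coordinates by $B(DM-1)$ therefore makes them integers, of $O(v)=O(\log N)$ bits.

Constructing and deciding all these instances takes time
$$2^{o(v)}\big(2^{v/D}+2^{(D-\varepsilon)v/D}\big)=2^{(1-\varepsilon/D)v+o(v)},$$
since $D\ge2$. This contradicts the CNF hypothesis. $\square$

The reduction is deterministic. It therefore also excludes randomized algorithms, if the hypothesis is assumed for them.

## 4. Separability with More Than Two Hyperplanes

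For fixed $k$, one can try all partitions by $k-1$ hyperplanes and find the last one by linear programming. This takes $O(N^{(k-1)d+1})$ operations. We lower the exponent for every $k\ge3$. The idea is to locate the hyperplanes only so precisely that each point remains in doubt for at most one of them. We return to the notation of Section 2.

**Proposition 10.** *For all fixed $k,d\ge2$ and $\varepsilon>0$, $k$-polyhedral separability, with the formula prescribed or free, can be decided in $O(N^{kd/2+1+\varepsilon})$ operations.*

*Proof.* There are only finitely many boolean functions of $k$ variables, so we may assume that the formula is prescribed. Put $\gamma=\varepsilon/k$.

Let $U\subseteq P\cup Q$ have at most $k\sqrt N$ elements. Build a search tree for $P\cup Q$ in which all $d$-dimensional nodes are expanded. At each node use the union of two $(1/r)$-nets, one for the list and one for its intersection with $U$. For large $r$, a node has $O((r\log r)^d)\le r^{d+\gamma}$ children. Stop at the first depth $t$ with $r^t>k\sqrt N$.

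The $d$-dimensional nodes at this depth form a family $\mathcal F(U)$ of $O(N^{d/2+\gamma})$ simplices, whose closures cover $S$. Each is crossed by no vector of $U$, and by at most $\sqrt N$ vectors in all. The construction takes $O(N^{d/2+1+\gamma})$ operations.

Enumerate the sequences $\Delta_1,\dots,\Delta_k$ in which $\Delta_i\in\mathcal F(U_i)$, where $U_i$ is the union of the lists of $\Delta_1,\dots,\Delta_{i-1}$. There are $O(N^{kd/2+\varepsilon})$ sequences, and building all the required families takes $O(N^{kd/2+1+\varepsilon})$ operations. Any solution $x^1,\dots,x^k$ can be perturbed, one vector at a time, so that $x^i\in\Delta_i$ for one of these sequences.

Fix a sequence. Each input vector $a$ crosses at most one of its simplices, so at least $k-1$ of the signs of $a\cdot x^1,\dots,a\cdot x^k$ are known. The requirement that the formula classify $a$ correctly is then always met, or never met, or equivalent to one strict linear inequality on a single $x^i$. If some requirement is never met, discard the sequence. Otherwise we are left with $k$ independent linear programs, one in each $\Delta_i$, and these take $O(N)$ operations [13]. $\square$

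For example, separability by any fixed number $k$ of lines in the plane takes $O(N^{k+1+\varepsilon})$ operations. We do not claim that the exponent in Proposition 10 is optimal.
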